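# On the Price of the Continuous Lagrangian Bound for Assortment Optimization under the Mixture of Multinomial Logit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kunnumkal (2014) makes the Lagrangian upper bound for assortment optimization under the mixture of multinomial logit models tractable by letting each customer segment use a fractional assortment. We determine how much this can cost. Suppose that there are $N\ge2$ products, that the preference weights are at most $v$ times the no-purchase weight, and that the number of segments is unrestricted. Then the supremum of the ratio of the continuous bound to the Lagrangian bound is exactly

$$1+\frac{(N-1)v}{1+(N-1)v}\cdot\frac{\sqrt{1+v}-1}{\sqrt{1+v}+1}.$$

It is approached by instances in which the Lagrangian bound equals the optimal expected revenue. We also give a linear program of size polynomial in the input and $1/\epsilon$ that comes within a factor $1+\epsilon$ of the Lagrangian bound. In contrast, unless P = NP, no polynomial time upper bound closes a fixed positive fraction of the gap between the two bounds on every instance, even with two segments.

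&nbsp;

A firm that selects an assortment for several multinomial logit customer segments faces an NP-hard problem; see Bront, Mendez-Diaz and Vulcano (2009) and Rusmevichientong, Shmoys, Tong and Topaloglu (2014). Candidate assortments are therefore judged against upper bounds on the optimal expected revenue. Feldman and Topaloglu (2015) obtain such a bound by giving each segment its own assortment and pricing the disagreements with Lagrange multipliers. We write $Z^{LR}$ for the bound with the best multipliers. The segment subproblems are hard, so they replace them with continuous knapsack problems over a grid.

Kunnumkal (2014) removes the grid and keeps only the continuous relaxation. He shows that the resulting bound $Z^{LR-C}$ is at least as tight as every grid bound, the linear programming bound of Bront et al. (2009), and the bound with zero multipliers. These results order the bounds without measuring the distances between them. In this paper, we ask how far $Z^{LR-C}$ can be from $Z^{LR}$.

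The answer limits a whole class of improvements. No relaxation that convexifies the segments separately, and links them only through the assortment vector, is tighter than $Z^{LR}$. This class includes the conic relaxation of Sen, Atamturk and Kaminsky (2018) and the single ratio relaxations of He, Liu and Tawarmalani (2023) applied segment by segment.

The closest earlier analysis is by Kunnumkal and Martinez-de-Albeniz (2019), who prove guarantees for a continuous relaxation of the single segment problem with product costs. In our setting the costs are multipliers of either sign, and they are optimized separately for the two bounds. Leitner, Lodi, Roberti and Sole (2021) identify the grid and the fractional variables as the two sources of error in the grid bound. Feldman and Topaloglu (2015) control the first, and we quantify the second. Berbeglia, Flores and Gallego (2021) show that a fractional assortment can earn nearly $\min\{N,L\}$ times the optimal revenue with $N$ products and $L$ segments. Hence $Z^{LR-C}$ can exceed the optimal revenue by nearly this factor. Our results imply that all but a factor of two of any such gap is already present in $Z^{LR}$.

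Our contributions are as follows. 1) We find the exact worst-case ratio $Z^{LR-C}/Z^{LR}$ for every number of products and every cap on the preference weights, provided $L\ge N$. For $2\le L<N$, we find the worst-case relative loss within a factor of three. 2) We analyze the refinement that discards products too heavy to fit in the knapsack. Its worst-case ratio over all instances lies between $4-2\sqrt2$ and $5/4$; we leave the exact constant open. 3) We give a fully polynomial approximation scheme for $Z^{LR}$ whose output is a valid upper bound. 4) We show that it is NP-hard to close any fixed positive fraction of the gap $Z^{LR-C}-Z^{LR}$ on every instance. In particular, computing the optimized bound $Z^{LR}$ is NP-hard. Kunnumkal (2014) bases its intractability on the hardness of the subproblems for arbitrary multipliers.

Section 1 sets up the problem and Section 2 describes the bounds. Section 3 compares them and contains the main result, Proposition 7. Section 4 gives the approximation scheme, and Section 5 proves the hardness result.

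## 1 PROBLEM FORMULATION

Product $j$ has revenue $p_j\ge0$. Segment $l$ has arrival rate $\alpha^l\ge0$, preference weights $v_j^l\ge0$ and no-purchase weight 1. For $x\in[0,1]^N$, let

$$f^l(x)=\alpha^l\,\frac{\sum_jp_jv_j^lx_j}{1+\sum_jv_j^lx_j}.$$

The optimal expected revenue is

$$Z^{OPT}=\max_{x\in\{0,1\}^N}\sum_lf^l(x),$$

which we assume to be positive. If product $j$ has the highest revenue, then every $f^l$ is nondecreasing in $x_j$ on the whole cube.

All of our bounds scale linearly with the arrival rates, so we do not normalize these rates. Our examples use some zero weights. Changing each $f^l$ uniformly by at most $\epsilon$ changes $Z^{LR}$ and $Z^{LR-C}$ by at most $L\epsilon$. Their worst-case ratio is therefore the same if the weights must be positive.

We identify a set with its indicator vector, and write $S+j$ and $S-j$ for adding and removing an element. We let $[n]=\{1,\dots,n\}$, $a(S)=\sum_{j\in S}a_j$ for a vector $a$, and $z^{\pm}=\max\{\pm z,0\}$ for a number $z$. An *edge point* of the cube is a point $S+te_j$, where $j\notin S$, $t\in[0,1]$ and $e_j$ is the $j$th unit vector.

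## 2 UPPER BOUNDS

### 2.1 THREE LAGRANGIAN RELAXATIONS

Given compact sets $X^l$ with $\{0,1\}^N\subseteq X^l\subseteq[0,1]^N$, consider

$$\inf_\lambda\Big\{\sum_l\max_{x\in X^l}\big[f^l(x)-\lambda^l\cdot x\big]+\sum_j\Big(\sum_l\lambda_j^l\Big)^+\Big\}.\tag{1}$$

The choice $X^l=\{0,1\}^N$ gives $Z^{LR}$, and $X^l=[0,1]^N$ gives $Z^{LR-C}$. We also consider the *screened* bound $Z^{LR-S}$, given by

$$X^l=\Big\{x\in[0,1]^N:\ v_j^l\le\sum_kv_k^lx_k\text{ whenever }x_j>0\Big\}.\tag{2}$$

The parametric relaxations cited above treat the total offered weight as a knapsack capacity. In that view, (2) is the standard rule that an item heavier than the capacity is not used at all. We have

$$Z^{OPT}\le Z^{LR}\le Z^{LR-S}\le Z^{LR-C}.$$

The *envelope* of a function $f$ over a set $X$ is the function whose value at $x$ is the largest $\mathbb E f(\xi)$ over random points $\xi\in X$ with mean $x$. The next lemma is the usual duality for Lagrangian decomposition; see Guignard and Kim (1987).

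**Lemma 1** *Let $\hat f^l$ be the envelope of $f^l$ over $X^l$. The value of (1) equals*

$$\max_{x\in[0,1]^N}\sum_l\hat f^l(x)=\inf\Big\{\max_{x\in[0,1]^N}\sum_lq^l(x):\ q^l\text{ affine},\ q^l\ge f^l\text{ on }X^l\Big\}.$$

*Moreover, there are affine functions $q^l$ with $q^l\ge f^l$ on $\{0,1\}^N$ and $\sum_lq^l\equiv Z^{LR}$.*

**Proof.** The right side restates (1), with $\lambda^l$ as the slope of $q^l$. The expression in braces in (1) is the maximum of $\sum_l[\hat f^l(x^l)+\lambda^l\cdot(x-x^l)]$ over points $x,x^1,\dots,x^L$ of the cube. This function is concave and upper semicontinuous in these points, and affine in $\lambda$. By the minimax theorem we may take the infimum over $\lambda$ first. Doing so forces $x^l=x$ and gives the left side.

When $X^l=\{0,1\}^N$, the right side is a linear program and has an optimal solution. Adding the nonnegative affine function $Z^{LR}-\sum_lq^l$ to $q^1$ proves the last statement. $\square$

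We call a family of functions as in the last statement a *certificate*. Note that any concave function that dominates $f^l$ on $\{0,1\}^N$ also dominates its envelope over $\{0,1\}^N$. So Lemma 1 shows that no relaxation that convexifies the segments separately, and links them only through $x$, is tighter than $Z^{LR}$.

### 2.2 REVENUE ALONG AN EDGE

A *logit function* in $n$ variables with cap $v$ is a ratio $f=P/D$, where

$$P(x)=a_0+\sum_{j=1}^na_jx_j,\qquad D(x)=1+\sum_{j=1}^nw_jx_j,\qquad a_0,a_j\ge0,\quad 0\le w_j\le v.$$

For $j\notin S$, put $\Delta=f(S+j)-f(S)$ and $u=w_j/D(S)$. Direct calculation gives

$$f(S+te_j)=f(S)+\Delta\,[t+\psi_u(t)],\qquad\text{where }\ \psi_u(t)=\frac{ut(1-t)}{1+ut}.\tag{3}$$

The maximum of $\psi_u$ on $[0,1]$ is attained at $t=1/(1+\sqrt{1+u})$ and equals

$$\delta(u)=\frac{\sqrt{1+u}-1}{\sqrt{1+u}+1}=\frac{u}{(1+\sqrt{1+u})^2}.$$

These expressions show that $\delta(u)$ and $(1+u)\delta(u)/u$ are increasing in $u>0$, while $\delta(u)/u$ is decreasing.

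**Lemma 2** *Let $f$ be a logit function and let $q$ be affine with slope $\lambda$.*

*(a) The maximum of $f-q$ over the cube is attained at an edge point. For $f=f^l$, the same holds over the set (2).*

*(b) Suppose that $q\ge f$ on $\{0,1\}^n$, and that $f(y)>q(y)$ at the edge point $y=S+te_j$. Let $\sigma=q(S)-f(S)$. Then $\Delta>0$, $u>0$, and $\sigma=\tau\Delta u/(1+u)$ for some $\tau\in[0,1)$. Furthermore, $\lambda_j\ge\Delta-\sigma>0$ and*

$$f(y)-q(y)\le(1-\tau)\Delta\,\psi_u(t)\le\lambda_j\psi_u(t)\le\lambda_j(1-t).$$

**Proof.** For (a), take a maximizer $x$. Consider the points of the cube that have the same denominator as $x$ and vanish wherever $x$ does. They form a polytope, which lies in (2) if $x$ does. The function $f-q$ is affine on this polytope, and each of its vertices has at most one fractional coordinate.

For (b), the inequality $q(S+j)\ge f(S+j)$ gives $\lambda_j\ge\Delta-\sigma$. By (3),

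$$0<f(y)-q(y)\le\Delta\psi_u(t)-(1-t)\sigma.$$

Since $\sigma\ge0$, we get $\Delta>0$ and $u>0$, so $\tau\ge0$ is well defined. Now $\psi_u(t)\le(1-t)u/(1+u)$, and hence $(1-t)\sigma\ge\tau\Delta\psi_u(t)$. This proves the first inequality and shows that $\tau<1$. The remaining claims follow from $\Delta-\sigma\ge(1-\tau)\Delta$ and $\psi_u(t)\le1-t$. $\square$

## 3 WORST-CASE COMPARISON OF THE BOUNDS

Fix $v>0$, and for $n\ge1$ define

$$\gamma_n=\frac{nv}{1+nv},\qquad\kappa_n=1+\gamma_n\,\delta(v).$$

### 3.1 AN EXAMPLE

In our example, each of $n$ segments wants one cheap product and has a concave revenue. One further segment buys an expensive product, but is diverted by the cheap ones. The gains and losses from the cheap products cancel in $Z^{LR}$, while $Z^{LR-C}$ collects the benefit of concavity.

**Proposition 3** *Let $N\ge2$. There are instances with $N$ products, $N$ segments and weights at most $v$ for which $Z^{LR}=Z^{OPT}$ and $Z^{LR-C}/Z^{LR}$ exceeds any given number smaller than $\kappa_{N-1}$.*

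**Proof.** Let $n=N-1$, $\gamma=\gamma_n$ and $0<\epsilon\le\min\{v,1/2\}$. Index the products and the segments by $0,\dots,n$. Product 0 has revenue $\epsilon^{-2}$ and the others have revenue 1.

Segment $j\ge1$ has weight $v$ on product $j$, zero weight on the other products, and arrival rate $(1+v)/(1+nv)$. Thus

$$f^j(x)=\frac\gamma n\,[x_j+\psi_v(x_j)].$$

Segment 0 has arrival rate $\epsilon$, weight $\epsilon$ on product 0 and weight $v$ on every other product. Let $s=\sum_{j\ge1}x_j$. Then $f^0(x)\le g(s)$, with equality when $x_0=1$, where

$$g(s)=\epsilon+\frac{1-\epsilon-\epsilon^2}{1+\epsilon+vs}.$$

The function $g$ is convex and tends to $1/(1+vs)$ as $\epsilon\to0$.

Take $q^j(x)=\gamma x_j/n$ for $j\ge1$, and $q^0(x)=(1-s/n)g(0)+(s/n)g(n)$. These functions dominate the segment revenues on $\{0,1\}^N$. Their sum is affine in $s$, so it is largest at $s=0$ or $s=n$. At these two values it equals the revenue of $\{0\}$ and of the full assortment, respectively. By Lemma 1,

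$$Z^{LR}=Z^{OPT}=\max\{g(0),\,g(n)+\gamma\}\longrightarrow1.$$

Now let $t$ maximize $\psi_v$ and take $x=(1,t,\dots,t)$. Segments $1,\dots,n$ use the point $x$ itself. Segment 0 uses the full assortment with probability $t$ and $\{0\}$ otherwise, which also has mean $x$. By Lemma 1,

$$Z^{LR-C}\ge\gamma\,[t+\delta(v)]+(1-t)g(0)+tg(n)\longrightarrow1+\gamma\,\delta(v).\qquad\square$$

By Proposition 7 in Kunnumkal (2014), the grid bounds considered there lose at least as much on these instances, however dense the grid.

### 3.2 THE MATCHING UPPER BOUND

We show that a single map of the cube converts a solution of the continuous relaxation into a good solution of the Lagrangian relaxation. The map does not depend on the revenues or on the individual weights, so it keeps the segments consistent with each other.

Fix a logit function $f=P/D$ in $n\ge1$ variables with cap $v$. Let $F$ and $G$ be its envelopes over $\{0,1\}^n$ and $[0,1]^n$, respectively. Call an affine function $q$ a *facet* if $q\ge f$ on $\{0,1\}^n$, with equality at $n+1$ affinely independent vertices. A set $U$ is *tight* if $q(U)=f(U)$.

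By linear programming duality, $F(z)$ is the minimum of $q(z)$ over the affine functions that dominate $f$ on $\{0,1\}^n$. Taking a basic optimal solution shows that every $z$ in the cube has a facet with $q(z)=F(z)$. We first bound how steeply a facet can decrease.

**Lemma 4** *Let $q$ be a facet with slope $\lambda$, and let $C\subseteq[n]$. Then*

$$-\lambda(C)\le P([n])\Big(1-\frac1{D(C)}\Big).\tag{4}$$

*For every $j\notin C$, we also have*

$$-\lambda(C)\le\int_1^{D(C)}\max\Big\{\frac{P([n]-j)}{s^2},\ \frac{P([n])}{(s+w_j)^2}\Big\}\,ds.\tag{5}$$

**Proof.** The tight sets affinely span the space, so no element belongs to all of them. Put $C_0=C$. While $C_{k-1}$ is nonempty, choose a tight set $U_k$ that misses one of its elements, and put $C_k=C_{k-1}\cap U_k$ and $A_k=C_{k-1}\setminus U_k$. The process ends with the empty set, and the sets $A_k$ partition $C$.

Since $U_k$ is tight and disjoint from $A_k$,

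$$\begin{aligned}-\lambda(A_k)&=q(U_k)-q(U_k\cup A_k)\le f(U_k)-f(U_k\cup A_k)\\&\le\frac{P(U_k)}{D(U_k)}-\frac{P(U_k)}{D(U_k)+w(A_k)}=\int_{D(C_k)}^{D(C_{k-1})}\frac{P(U_k)}{(s+w(U_k\setminus C_k))^2}\,ds.\end{aligned}$$

The integrand is at most $P([n])/s^2$, and summing over $k$ gives (4).

Now let $j\notin C$. If $j\notin U_k$, the integrand is at most $P([n]-j)/s^2$. Otherwise $j\in U_k\setminus C_k$, and the integrand is at most $P([n])/(s+w_j)^2$. Summing over $k$ gives (5). $\square$

For a facet $q$ with slope $\lambda$, define

$$M=nv\,q([n])-\sum_i\lambda_i^-,\qquad\eta=\frac{\delta(v)}{1+nv}.$$

The next lemma is the main step. It shows that steep negative slopes, which make $M$ small, leave little room for $f$ to rise above the facet.

**Lemma 5** *We have $M\ge0$, and every edge point $y=S+te_j$ satisfies*

$$f(y)-q(y)\le\eta\,(M+\lambda_j^+).$$

**Proof.** Let $B=\{i:\lambda_i<0\}$. By (4),

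$$-\lambda(B)\le P([n])\Big(1-\frac1{D([n])}\Big)=w([n])\,f([n])\le nv\,q([n]).$$

So $M\ge0$, and we may assume that $f(y)>q(y)$. We use the notation and the conclusions of Lemma 2(b). In particular $\lambda_j>0$, so $j\notin B$. Put $d=D(S)$ and $P_-=P([n]-j)$. We bound the negative slopes inside and outside $S$ separately.

We have $a_j=w_jf(S)+\Delta(d+w_j)$ and $f(S)\le P_-/d$. Therefore

$$P([n])\le P_-(1+w_j/d)+\Delta(d+w_j).$$

For $1\le s\le d$, we have $1+w_j/d\le(1+w_j/s)^2$. On this range, the integrand in (5) is thus at most $P_-/s^2+\Delta(d+w_j)/(s+w_j)^2$. Applying (5) to $C=B\cap S$, for which $D(C)\le d$, gives

$$-\lambda(B\cap S)\le P_-\Big(1-\frac1{D(B\cap S)}\Big)+\Delta\,\frac{d-1}{1+w_j}.\tag{6}$$

For the remaining elements of $B$,

$$\begin{aligned}-\lambda(B\setminus S)&=q(S)-q(S\cup B)\le\sigma+P(S)\Big(\frac1d-\frac1{d+w(B\setminus S)}\Big)\\&\le\sigma+P_-\Big(\frac1{D(B\cap S)}-\frac1{D(B)}\Big).\end{aligned}\tag{7}$$

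The last step uses $D(B\cap S)\le d$ and the fact that $1/s-1/(s+c)$ is nonincreasing in $s$ for $c\ge0$.

Since $B\subseteq[n]-j$,

$$P_-\Big(1-\frac1{D(B)}\Big)\le w([n]-j)\,f([n]-j)\le nv\,\big(q([n])-\lambda_j\big).$$

Adding (6) and (7) and using this inequality, we obtain

$$M+\lambda_j\ge(1+nv)\lambda_j-\sigma-\Delta\,\frac{d-1}{1+w_j}.$$

We divide by $1+nv$, and use $1+nv\ge d+w_j$ and $\lambda_j\ge\Delta-\sigma$. This gives

$$\begin{aligned}\frac{M+\lambda_j}{1+nv}&\ge\Delta-\sigma-\frac{\sigma}{d+w_j}-\frac{\Delta(d-1)}{(1+w_j)(d+w_j)}\\&=\Delta\Big(\frac{w_j}{1+w_j}+\frac1{d+w_j}\Big)-\sigma\Big(1+\frac1{d+w_j}\Big).\end{aligned}$$

The first term is at least $\Delta(1+w_j)/(d+w_j)$, because $d\ge1$. The subtracted term is at most $\tau\Delta(1+w_j)/(d+w_j)$, because $\sigma=\tau\Delta w_j/(d+w_j)$. Hence

$$\frac{M+\lambda_j}{1+nv}\ge(1-\tau)\,\Delta\,\frac{1+w_j}{d+w_j}.\tag{8}$$

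Finally, $u=w_j/d\le w_j\le v$. The monotonicity of $(1+u)\delta(u)/u$ and of $\delta(u)$ gives

$$\delta(u)\le\delta(w_j)\,\frac{1+w_j}{d+w_j}\le\delta(v)\,\frac{1+w_j}{d+w_j}.$$

Together with Lemma 2(b) and (8), this yields

$$f(y)-q(y)\le(1-\tau)\Delta\,\delta(u)\le\eta\,(M+\lambda_j).\qquad\square$$

Define the map $T:[0,1]^n\to[0,1]^n$ by

$$T(x)_j=\min\Big\{1,\ \frac{x_j+\delta(v)}{\kappa_n}\Big\}.$$

**Lemma 6** *For every $x\in[0,1]^n$, we have $G(x)\le\kappa_nF(T(x))$.*

**Proof.** Choose a facet $q$ with $q(T(x))=F(T(x))$. Let $K=\{j:1-x_j\le\eta\}$, and consider the affine function

$$r(y)=q(y)+\eta M+\eta\sum_{j\notin K}\lambda_j^++\sum_{j\in K}\lambda_j^+(1-y_j).$$

Every term added to $q$ is nonnegative on the cube. On an edge in direction $j$ we have $r\ge f$, by Lemma 5 if $j\notin K$ and by Lemma 2(b) if $j\in K$. Lemma 2(a) then gives $r\ge f$ on the whole cube, so $G\le r$. With $m_j=\min\{\eta,1-x_j\}$, we get

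$$G(x)\le r(x)=q(x)+\eta M+\sum_j\lambda_j^+m_j.$$

On the other hand, $\kappa_n=1+nv\eta$ and $\delta(v)=nv\eta+\eta$. It follows that $\kappa_nT(x)_j=x_j+nv\eta+m_j$. Since $q$ is affine and $m_j\le\eta$,

$$\kappa_n\,q(T(x))=q(x)+nv\eta\,q([n])+\sum_j\lambda_jm_j\ge q(x)+\eta M+\sum_j\lambda_j^+m_j.$$

The two displays prove the lemma. $\square$

**Proposition 7** *Let $N\ge2$ and $v>0$. Every instance with $N$ products and weights at most $v$ satisfies*

$$\frac{Z^{LR-C}}{Z^{LR}}\le\kappa_{N-1}=1+\frac{(N-1)v}{1+(N-1)v}\cdot\frac{\sqrt{1+v}-1}{\sqrt{1+v}+1}.$$

*For each $L\ge N$, this constant is the supremum of the ratio over such instances with $L$ segments, even among those with $Z^{LR}=Z^{OPT}$.*

**Proof.** Let $n=N-1$ and suppose that product $N$ has the highest revenue. Set $x_N=1$ in $f^l$, and divide its numerator and denominator by $1+v_N^l$. The result is a logit function in $n$ variables with cap $v$. Let $F^l$ and $G^l$ be its two envelopes.

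Every $f^l$ is nondecreasing in $x_N$, so we may set $x_N=1$ in the maximization on the left side of Lemma 1. Lemma 6 then gives

$$Z^{LR-C}=\max_{x\in[0,1]^n}\sum_lG^l(x)\le\kappa_n\max_{x\in[0,1]^n}\sum_lF^l(T(x))\le\kappa_nZ^{LR}.$$

Tightness follows from Proposition 3, after adding segments with zero arrival rate. $\square$

The ratio is always smaller than two, and its worst case tends to two as $v$ grows, even with two products and two segments. With 50 products, the worst-case relative losses for $v=0.01$, $0.1$, $1$ and $10$ are about $0.08\%$, $2.0\%$, $16.8\%$ and $53.6\%$.

### 3.3 FEWER SEGMENTS THAN PRODUCTS

The example in Proposition 3 uses one segment for each product. We now show that the order of the loss is governed by the smaller of $N$ and $L$.

Let $\{q^l\}$ be a certificate with slopes $\lambda^l$, so that $\sum_l\lambda^l=0$. Let $R^l$ be the maximum of $f^l$ on $\{0,1\}^N$. Each $q^l$ is nonnegative on the cube, so its value at the center is at least $R^l/2$ and at least $\|\lambda^l\|_1/2$. Summing over $l$ gives

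$$\sum_lR^l\le2Z^{LR},\qquad\sum_l\sum_j(\lambda_j^l)^+=\frac12\sum_l\|\lambda^l\|_1\le Z^{LR}.\tag{9}$$

**Proposition 8** *Let $m=\min\{N,L\}\ge2$. Over instances with $N$ products, $L$ segments and weights at most $v$, the supremum of $Z^{LR-C}/Z^{LR}-1$ lies between $\gamma_{m-1}\delta(v)$ and $3\gamma_{m-1}\delta(v)$.*

**Proof.** The lower bound follows from Proposition 3, after adding products with zero weights or segments with zero arrival rate. For the upper bound, Proposition 7 lets us assume that $m=L$.

Choose a certificate that minimizes $\sum_l\|\lambda^l\|_1$. We claim that $\lambda_j^l\ge-vR^l$ for all $l$ and $j$. Suppose that this fails for some $l$ and $j$. For every $S$ not containing $j$,

$$q^l(S)>f^l(S+j)+vR^l\ge\frac{f^l(S)}{1+v}+vR^l\ge f^l(S).$$

Since the slopes sum to zero, some segment $k$ has $\lambda_j^k>0$. Subtracting a small positive multiple of $1-x_j$ from $q^l$ and adding it to $q^k$ gives a certificate of smaller norm. This contradiction proves the claim.

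The claim implies that $\lambda_j^l\le v\sum_{k\ne l}R^k$. By Lemma 2, we have $f^l-q^l\le\delta(v)\max_j(\lambda_j^l)^+$ on the cube. Lemma 1 and (9) then give

$$Z^{LR-C}-Z^{LR}\le\delta(v)\,(L-1)v\sum_kR^k\le2(L-1)v\,\delta(v)\,Z^{LR}.$$

Proposition 7 also bounds the left side by $\delta(v)Z^{LR}$. The result follows because $\min\{1,2z\}\le3z/(1+z)$ for $z=(L-1)v$. $\square$

### 3.4 SCREENING HEAVY PRODUCTS

Screening reduces the loss substantially when the weights are large. When the weights are small and the products are many, it leaves the worst-case loss almost unchanged.

**Proposition 9** *Every instance satisfies $Z^{LR-S}\le\frac54Z^{LR}$. For $N\ge3$, the supremum of $Z^{LR-S}/Z^{LR}$ over instances with $N$ products, $N$ segments and weights at most $v$ is at least*

$$1+\frac{\gamma_{N-2}\,\delta(v)}{1+2v}.$$

*Without the cap on the weights, this supremum is at least $4-2\sqrt2$.*

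**Proof.** An edge point $S+te_j$ of the set (2) with $t>0$ satisfies $(1-t)v_j^l\le v^l(S)$. Hence $u(1-t)\le1$, which gives $\psi_u(t)\le t(1-t)\le1/4$. For any certificate, Lemma 2 therefore yields $f^l-q^l\le\frac14\max_j(\lambda_j^l)^+$ on (2). The first statement follows from Lemma 1 and (9).

For the lower bounds, take the instance in Proposition 3 with $n=N-2$ and $\gamma=\gamma_n$. Add a product $*$ with revenue $\epsilon$. It has weight $b\in(0,v]$ in segments $1,\dots,n$ and weight zero in segment 0. Change the arrival rates of segments $1,\dots,n$ to $(1+b+v)/(1+nv)$. Also add a segment that has weight $v$ on product $*$ and zero weight elsewhere. Choose its arrival rate so that it earns $\mu=\gamma b/(1+v)$ when $*$ is offered.

As $\epsilon\to0$, we have, uniformly on the cube,

$$f^0(x)\to\frac{x_0}{1+vs},\qquad f^j(x)\to\frac\gamma n\cdot\frac{(1+b+v)x_j}{1+bx_*+vx_j},\qquad\text{where }s=\sum_{j=1}^nx_j.$$

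On binary points, these limits and the revenue of the new segment are dominated by

$$1-\frac{\gamma s}{n},\qquad\frac\gamma n\Big(x_j+\frac{b(1-x_*)}{1+v}\Big)\qquad\text{and}\qquad\mu x_*,$$

respectively. Summed over all segments, these affine functions equal $1+\mu$. Hence $\limsup_{\epsilon\to0}Z^{LR}\le1+\mu$.

Take $t\in[0,1]$ with $(1-t)v\le b$, and let $x_0=x_*=1$ and $x_j=t$ for $j\in[n]$. This point lies in (2) for every segment other than segment 0, which mixes two binary points as before. By Lemma 1 and (3),

$$\liminf_{\epsilon\to0}\frac{Z^{LR-S}}{Z^{LR}}\ge1+\frac{\gamma\,\psi_u(t)}{1+\mu},\qquad\text{where }u=\frac v{1+b}.$$

If $b=v$, every $t$ is allowed. The second statement then follows from $\delta(v/(1+v))\ge\delta(v)/(1+v)$ and $1+\mu\le(1+2v)/(1+v)$.

If instead $b=(1-t)v$ and $v\to\infty$, the right side tends to $1+t(1-t)/(2-t)$. This equals $4-2\sqrt2$ at $t=2-\sqrt2$. $\square$

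## 4 AN UPPER BOUND THAT APPROACHES THE LAGRANGIAN BOUND

The loss in Proposition 7 can be recovered to any prescribed relative accuracy by rounding the weights and keeping the assortments binary. Both ingredients are standard. Desir, Goyal and Zhang (2022) use knapsack rounding for logit models, and Martin, Rardin and Campbell (1990) express dynamic programs as linear programs. Applied to one segment at a time, they give a running time that is polynomial in the number of segments as well.

Fix a rational $\epsilon\in(0,1]$ and put $d_k=(1+\epsilon)^k$. For each segment $l$ and each integer $k\ge0$ with $d_k\le1+\sum_jv_j^l$, define

$$\omega_j^{lk}=\Big\lfloor\frac{Nv_j^l}{\epsilon d_k}\Big\rfloor,\qquad H_k=\Big\lfloor\frac{N(d_{k+1}-1)}{\epsilon d_k}\Big\rfloor,\qquad Y^{lk}=\Big\{x\in\{0,1\}^N:\sum_j\omega_j^{lk}x_j\le H_k\Big\}.$$

The *rounded* bound is

$$Z^{LR-R}(\epsilon)=\min_{c,\lambda}\Big\{\sum_lc^l:\ \sum_l\lambda^l=0,\quad c^l\ge\max_{x\in Y^{lk}}\sum_j\Big(\frac{\alpha^lp_jv_j^l}{d_k}-\lambda_j^l\Big)x_j\ \ \forall l,k\Big\}.\tag{10}$$

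**Proposition 10** *We have $Z^{LR}\le Z^{LR-R}(\epsilon)\le(1+2\epsilon)Z^{LR}$. If the weights are at most $v$, then (10) can be written as a linear program with $O(LN^2\epsilon^{-2}\log(2+Nv))$ variables and constraints.*

**Proof.** Write $f^l=P^l/D^l$ with $D^l(x)=1+\sum_jv_j^lx_j$. Every binary $x$ satisfies $d_k\le D^l(x)<d_{k+1}$ for some $k$. For this $k$, we have $x\in Y^{lk}$ and $P^l(x)/d_k\ge f^l(x)$. Hence a feasible solution to (10) satisfies $c^l+\lambda^l\cdot x\ge f^l(x)$ at all binary points. Lemma 1 gives the first inequality.

Conversely, if $x\in Y^{lk}$, then

$$D^l(x)\le1+\frac{\epsilon d_k}{N}(H_k+N)\le(1+2\epsilon)d_k.$$

Thus $P^l(x)/d_k\le(1+2\epsilon)f^l(x)$. Any certificate multiplied by $1+2\epsilon$ is therefore feasible for (10), which gives the second inequality.

For fixed $l$ and $k$, introduce variables $\pi_{j,h}$ for integers $0\le j\le N$ and $0\le h\le H_k$. By the knapsack recursion, the corresponding constraint in (10) holds exactly when the following system is feasible:

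$$\begin{aligned}&\pi_{0,h}=0,\qquad\pi_{j,h}\ge\pi_{j-1,h},\qquad c^l\ge\pi_{N,H_k},\\&\pi_{j,h}\ge\pi_{j-1,\,h-\omega_j^{lk}}+\alpha^lp_jv_j^l/d_k-\lambda_j^l\qquad\text{whenever }h\ge\omega_j^{lk}.\end{aligned}$$

Since $H_k\le2N/\epsilon$, this system has size $O(N^2/\epsilon)$. Each segment has $O(\epsilon^{-1}\log(2+Nv))$ values of $k$. $\square$

For rational data the coefficients have polynomial length, so this is a fully polynomial approximation scheme for $Z^{LR}$. On every instance, $Z^{LR-R}(\epsilon)$ is at most $1+2\epsilon$ times the value of any relaxation that convexifies the segments separately and links them only through $x$. On the instances in Proposition 3, it improves on $Z^{LR-C}$ by a factor arbitrarily close to $\kappa_{N-1}$ when $\epsilon$ is small.

## 5 A LIMIT ON TRACTABLE IMPROVEMENTS

Proposition 10 measures the error relative to $Z^{LR}$. No comparable guarantee is possible relative to the gap $Z^{LR-C}-Z^{LR}$, unless P = NP. Like the hardness proof of Rusmevichientong et al. (2014), our reduction starts from the partition problem. We make one segment nearly linear, so that the Lagrangian relaxation still distinguishes the two answers.

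**Proposition 11** *Fix a rational $\rho\in(0,1]$. It is NP-hard to compute a number $Z$ such that*

$$Z^{OPT}\le Z\le Z^{LR-C}-\rho\,(Z^{LR-C}-Z^{LR}).$$

*This holds even with two segments, two distinct revenues and weights at most one.*

**Proof.** Let $b_1,\dots,b_n$ be positive integers with sum $2W$, where $W$ is an integer and $b_j\le W$ for all $j$. It is NP-complete to decide whether some subset has sum $W$. Put $\epsilon=\rho/(24W^2)$ and $\theta=\sum_{j\ge1}b_jx_j/W$, so that $\theta\in[0,2]$ on the cube.

Product 0 has revenue 4 and products $1,\dots,n$ have revenue 1. Segment 1 has arrival rate 1, weight zero on product 0, and weight $b_j/W$ on product $j\ge1$. Thus

$$f^1(x)=\frac\theta{1+\theta}=\frac{1+\theta}4-\frac{(\theta-1)^2}{4(1+\theta)}.$$

Segment 2 has arrival rate $1/(4\epsilon)$, weight 1 on product 0, and weight $2\epsilon b_j/W$ on product $j\ge1$. Its revenue is nondecreasing in $x_0$, and for $x_0=1$ it equals

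$$f^2(x)=\frac1{4\epsilon}\Big(1+\frac1{1+\epsilon\theta}\Big)=\frac1{2\epsilon}-\frac\theta4+\frac{\epsilon\theta^2}{4(1+\epsilon\theta)}.$$

The last term lies in $[0,\epsilon]$. Put $Z_0=1/(2\epsilon)+1/4$. The affine functions $q^1=(1+\theta)/4$ and $q^2=1/(2\epsilon)+\epsilon-\theta/4$ dominate $f^1$ and $f^2$ on the cube. By Lemma 1, $Z^{LR-C}\le Z_0+\epsilon$.

If some subset has sum $W$, we offer it together with product 0. Then $\theta=1$, and so $Z\ge Z^{OPT}\ge Z_0$.

If no subset has sum $W$, then $|\theta-1|\ge1/W$ at every binary point. Hence $q^1-1/(12W^2)$ still dominates $f^1$ at these points, and $Z^{LR}\le Z_0+\epsilon-1/(12W^2)$. It follows that

$$Z\le(1-\rho)Z^{LR-C}+\rho Z^{LR}\le Z_0+\epsilon-\frac\rho{12W^2}=Z_0-\epsilon.$$

Comparing $Z$ with $Z_0$ therefore decides the partition instance. $\square$

Taking $\rho=1$ shows that it is NP-hard to compute $Z^{LR}$, or any valid upper bound that is always at least as tight as $Z^{LR}$, whether or not that bound is based on decomposition.

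## REFERENCES

- Berbeglia, G., Flores, A. and Gallego, G. (2021), 'The refined assortment optimization problem', arXiv:2102.03043.
- Bront, J. J. M., Mendez-Diaz, I. and Vulcano, G. (2009), 'A column generation algorithm for choice-based network revenue management', *Operations Research* **57**, 769–784.
- Desir, A., Goyal, V. and Zhang, J. (2022), 'Capacitated assortment optimization: Hardness and approximation', *Operations Research* **70**(2), 893–904.
- Feldman, J. and Topaloglu, H. (2015), 'Bounding optimal expected revenues for assortment optimization under mixtures of multinomial logits', *Production and Operations Management* **24**(10), 1598–1620.
- Guignard, M. and Kim, S. (1987), 'Lagrangean decomposition: A model yielding stronger Lagrangean bounds', *Mathematical Programming* **39**, 215–228.
- He, T., Liu, S. and Tawarmalani, M. (2023), 'Convexification techniques for fractional programs', arXiv:2310.08424.
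- Kunnumkal, S. (2014), On upper bounds for assortment optimization under the mixture of multinomial logit models, Working paper, Indian School of Business, Hyderabad. Published in *Operations Research Letters* **43** (2015).
- Kunnumkal, S. and Martinez-de-Albeniz, V. (2019), 'Tractable approximations for assortment planning with product costs', *Operations Research* **67**(2), 436–452.
- Leitner, M., Lodi, A., Roberti, R. and Sole, C. (2021), 'An exact method for (constrained) assortment optimization problems with product costs', arXiv:2109.03357.
- Martin, R. K., Rardin, R. L. and Campbell, B. A. (1990), 'Polyhedral characterization of discrete dynamic programming', *Operations Research* **38**(1), 127–138.
- Rusmevichientong, P., Shmoys, D., Tong, C. and Topaloglu, H. (2014), 'Assortment optimization under the multinomial logit model with random choice parameters', *Production and Operations Management* **23**(11), 2023–2039.
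- Sen, A., Atamturk, A. and Kaminsky, P. (2018), 'A conic integer optimization approach to the constrained assortment problem under the mixed multinomial logit model', *Operations Research* **66**(4), 994–1003.
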